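# Steering without friction: a universal collective variable and an exponential speed-up for non-local Monte Carlo updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steered Monte Carlo moves drive a collective variable (CV) along a schedule and are accepted according to the work performed. They are believed to require a CV that resolves the metastability, and they were recently observed to perform best without friction. We prove that removing the friction also removes this requirement. A generic non-linear scalar CV, of which we give an explicit example, is universal: for every smooth potential on the torus with non-degenerate global minima, a fixed finite list of frictionless schedules gives a sampler whose cost is bounded uniformly in the inverse temperature $\beta$. With friction no scalar CV is universal, and a hidden barrier costs $e^{c\beta}$ for all schedules. We also show that no tuning is needed for a resolving linear CV coupled to $n$ anharmonic degrees of freedom. One explicit frictionless schedule of $O(n^{1/4}\log^3\beta)$ steps has an acceptance probability bounded below uniformly in $n$ and $\beta$, whereas with friction every schedule needs order $\beta$ steps.

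## I. Introduction

At low temperature, a local Markov chain needs a time exponential in $\beta$ to cross an energy barrier. Methods based on a collective variable remove the barriers that the CV sees. Barriers hidden in the other degrees of freedom remain, so the search for a good CV is regarded as the main limitation of these methods.

One way to use a CV is to steer it to a new value and to accept or reject the resulting configuration [1–4]. Schönle, Carbone, Gabrié, Lelièvre and Stoltz [5] extended this construction to non-linear CVs and underdamped Langevin dynamics, and proved its reversibility. In all their experiments the best friction was zero, with gains of about two orders of magnitude over overdamped steering. They consider it essential that the CV resolve the metastability, and they leave open how the performance depends on the CV and on the schedule.

Existing theory suggests a limited role for friction. For overdamped dynamics, the dissipated work decays only as the inverse of the switching time [6], and the corresponding complexity bounds are polynomial [7], also with momentum [8]. At equilibrium, lifting a reversible diffusion to phase space gains at most a square root in the relaxation time [9]. Tempering reaches a cost polynomial in $\beta$ [10]. On the other hand, isolated oscillators can be driven in finite time without excess work [11, 12], and additional escorting forces can reduce the dissipation in larger systems [13, 14]. To our knowledge, no general cost bound is known for steering without friction and without such forces.

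We show that the gain is much larger than a square root.

| Situation | Fixed friction $\gamma>0$, any schedule | $\gamma=0$ |
|---|---|---|
| Generic scalar CV with a hidden barrier | at least $e^{c\beta}$ | $O(1)$, with tuned schedules |
| Resolving linear CV, $n$ other coordinates | at least $c\beta$ | $O(n^{1/4}\log^3\beta)$, with an explicit schedule |

The first line counts force evaluations per relaxation time of the chain, and the second counts them per accepted jump. Both concern the time-discrete algorithm. The frictionless bound in the first line holds with the same CV for all potentials. It needs both ingredients of Ref. [5], a non-linear CV and Hamiltonian dynamics.

This bound rests on reading the constraint force as a control. Control by moving constraints is studied in Ref. [15], the brackets we use are the symmetric products of Ref. [16], and controllability of particle chains by one force was proved for generic interactions in Ref. [17]. Our rank condition involves the CV alone, and we turn it into a spectral gap that is uniform in the temperature. As with darting methods [18], which act on all coordinates at once, the moves have to be adapted to the wells. The bound in the second line needs no such information.

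Section II describes the algorithm and states the results. Section III gives examples and Sec. IV concludes. The proofs are in Appendices A–C.

## II. Cost of sampling with steered moves

### A. Target distribution and collective variable

The target is $\nu(dq)\propto e^{-\beta V(q)}dq$, with $V$ smooth, $\beta\ge1$ and unit masses. For a CV $\xi$, let $P(q)$ be the orthogonal projection onto the tangent space of the level set of $\xi$ through $q$. The potential and the Hamiltonian including the Fixman term are
$$\widetilde V=V+\frac1{2\beta}\log\det(\nabla\xi^\top\nabla\xi),\qquad \widetilde H=\widetilde V+\frac12|p|^2 .$$

The free energy $F$ is defined so that $\xi$ has law $e^{-\beta F(z)}dz$ under $\nu$. The letter $G$ stands for independent standard Gaussian vectors. We write $\mu_z$ for the law of $(q,p)$ when $q\sim\nu(\cdot\mid\xi=z)$ and $p=\beta^{-1/2}P(q)G$.

### B. The algorithm

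Fix a time step $h>0$ and a friction $\gamma\ge0$, and set
$$\alpha_1=\frac{\gamma h}4,\qquad a=\frac{1-\alpha_1}{1+\alpha_1},\qquad \theta=\frac{1-a^2}{1+a^2}=\frac{2\alpha_1}{1+\alpha_1^2}.$$
Overdamped steering corresponds to $\alpha_1=1$. A steered move from $q^0$ has three steps.

**Step 1.** Draw a schedule $\sigma=(z_0,\dots,z_K)$ with $z_0=\xi(q^0)$ from a kernel $\rho(z_0,d\sigma)$.

**Step 2.** Set $p^0=\beta^{-1/2}P(q^0)G$. For $k=0,\dots,K-1$, apply a thermostat step, a RATTLE step and a second thermostat step. The thermostat step is
$$p\mapsto ap+\sqrt{(1-a^2)/\beta}\;P(q)G. \tag{II.1}$$
The RATTLE step $(q,p)\mapsto(q',p')$ is defined by $\xi(q')=z_{k+1}$ and
$$hp=P(q)\Big[q'-q+\tfrac{h^2}2\nabla\widetilde V(q)\Big],\qquad hp'=P(q')\Big[q'-q-\tfrac{h^2}2\nabla\widetilde V(q')\Big]. \tag{II.2}$$
The work $\mathcal W$ is the sum of $\widetilde H(q',p')-\widetilde H(q,p)$ over the RATTLE steps.

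**Step 3.** Accept $q^K$ with probability $\min(1,R(\sigma)e^{-\beta\mathcal W})$.

Here $R$ is the Hastings ratio of the measure $dz\,\rho(z,d\sigma)$ under the reversal $\sigma\mapsto\sigma^{\rm r}=(z_K,\dots,z_0)$. If the law of the increments of $\sigma$ is independent of $z_0$ and invariant under reversal, then $R=1$.

This is the algorithm of Ref. [5], except that the schedule may be random given its endpoints. We have kept only the tangential momenta. The normal ones are absorbed by the Lagrange multipliers, and their contributions to the work telescope to zero.

For a non-linear scalar CV, a solution of (II.2) must be selected. We fix $r_0>0$ so small that $\nabla\xi(q)\cdot\nabla\xi(q')>0$ whenever $|q'-q|\le r_0$. The move is rejected unless each step has a solution with $|q'-q|<r_0$. This solution is unique, because $q'$ lies on a line directed by $\nabla\xi(q)$, along which $\xi$ is strictly monotone inside the ball. The rule is symmetric in $q$ and $q'$, so the reversed step maps $(q',-p')$ to $(q,-p)$.

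Let $\mathbb P_\sigma$ be the law of the completed paths $\omega$ started from $\mu_{z_0}$. Let $\omega^{\rm r}$ be the path read backwards with flipped momenta. The RATTLE step is symplectic and reversible, and (II.1) is reversible for the Gaussian law of the momenta. This gives the Jarzynski–Crooks identity (Ref. [5], Appendix B, and Ref. [19]):
$$e^{-\beta(\mathcal W-F(z_K)+F(z_0))}\,\mathbb P_\sigma(d\omega)=\mathbb P_{\sigma^{\rm r}}(d\omega^{\rm r}). \tag{II.3}$$
Hence, at stationarity, the measure of the accepted paths is invariant under reversal. In particular, the move is reversible with respect to $\nu$.

### C. A universal collective variable

In this subsection $q\in\mathbb T^d$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $d\ge2$. A *scalar CV* is a smooth map $\xi:\mathbb T^d\to\mathbb T$ with $\nabla\xi\ne0$. Paths and schedules are lifted to $\mathbb R^d$ and $\mathbb R$. A potential is *admissible* if its global minima are non-degenerate. Nothing is assumed about its other critical points.

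As is common in practice, we mix the steered move with a local one. The kernel $\mathcal P$ performs, with probability $1/2$ each, a steered move or a Metropolis step with proposal $q+\beta^{-1/2}G$. Its Dirichlet form, spectral gap and cost are
$$\mathcal E(f)=\frac12\iint (f(q)-f(q'))^2\,\nu(dq)\mathcal P(q,dq'),\qquad \mathrm{gap}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\nu f},\qquad \mathcal C_\beta=\frac{1+\mathbb E K}{\mathrm{gap}},$$
where $\mathbb EK$ is taken at stationarity.

Define $\psi_0=\xi$ and $\psi_{k+1}=\nabla\xi\cdot\nabla\psi_k$, and consider the condition
$$\operatorname{span}\{\nabla\psi_k(q):k\ge0\}=\mathbb R^d\quad\text{for all }q\in\mathbb T^d. \tag{R}$$
It does not involve the potential. Our main result is the following.

**Theorem II.1.** *Condition (R) holds on an open dense set of scalar CVs in the $C^\infty$ topology. It holds in particular for*
$$\xi_\varepsilon(q)=\sum_{j=1}^d\Big(q_j+\frac\varepsilon j\sin(jq_j)\Big),\qquad 0<\varepsilon<1. \tag{II.4}$$
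*Let $\xi$ satisfy (R), let $V$ be any admissible potential, and let $\gamma=0$. For every sufficiently small $h$, there is a finite list of sequences of increments $(z_{k+1}-z_k)_k$, closed under reversal and independent of $\beta$, such that drawing uniformly from this list gives*
$$\sup_{\beta\ge1}\mathcal C_\beta<\infty .$$

The CV need not even distinguish the wells. Two wells with the same value of $\xi$ are then exchanged by a closed loop in CV space. Non-linearity is essential: (II.4) is an arbitrarily small perturbation of a linear CV, but a linear CV $z$ has no effect on the other coordinates $x$ when $V=V_1(z)+V_2(x)$.

For the converse, let $\mathbf n=\nabla\xi/|\nabla\xi|$, and let $\kappa=(\mathbf n\cdot\nabla)\mathbf n$ be the curvature vector of the gradient lines of $\xi$. We say that $V$ has a *hidden barrier* if there are an open set $A$, containing some but not all global minima, and a smooth vector field $w$ tangent to the level sets of $\xi$, such that:

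- $w\cdot\nabla V>0$ on $\partial A$;
- either $w\cdot\kappa>0$ on $\partial A$, or $\kappa\equiv0$.

Thus the unsteered coordinates cannot rest on $\partial A$, even with the help of the centrifugal force. For a linear CV, this holds as soon as two global minima lie in different components of the set $\{P\nabla V=0\}$ of conditional equilibria: take $w=P\nabla V$.

**Theorem II.2.** *For every scalar CV there is an admissible potential with a hidden barrier. For any such potential, let $r_0$ be small enough, and fix any $h>0$ and $\gamma>0$. Then there is $c>0$ such that*
$$\mathcal C_\beta\ge e^{c\beta}$$
*for all large $\beta$ and every kernel $\rho$, even one depending on $V$ and $\beta$.*

In this sense, a universal scalar CV exists if and only if the friction vanishes.

*Remark II.3.* The proof of Theorem II.1 allows each increment to be perturbed by independent uniform noise on $[-\beta^{-1/2},\beta^{-1/2}]$, which gives the CV proposal a density. Now draw $K$ from a geometric law and the increments from a standard Gaussian law. This proposal dominates $c\beta^{-K_0/2}$ times the perturbed one, where $K_0$ is the largest length in the list. Comparing Dirichlet forms gives $\mathcal C_\beta\le C\beta^{K_0/2}$. Without friction, the exponential cost therefore disappears even for schedules chosen with no knowledge of the wells.

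### D. Speed-up without tuning

We now take $q=(z,x)\in\mathbb R^\ell\times\mathbb R^n$ and $\xi(q)=z$, so that no cutoff $r_0$ is needed. For a fixed schedule from $z$ to $z'$, define
$$\mathcal A=\mathbb E_\sigma\min\big(1,e^{-\beta(\mathcal W-F(z')+F(z))}\big).$$
This is the mean acceptance probability of the jump when the CV is proposed from its exact marginal.

Friction imposes a speed limit that no potential and no schedule can avoid.

**Theorem II.4.** *Let $\gamma>0$ and let $e\in\mathbb R^n$ be a unit vector. Suppose that the means of $e\cdot x$ under $\mu_z$ and $\mu_{z'}$ differ by $D$, that both standard deviations are at most $s_e$, and that $|\partial_e^2V|\le L_e$ on these two level sets. Then every schedule with $K$ steps satisfies*
$$D\sqrt{\mathcal A}\le 2s_e+\frac h{\sqrt\beta}\Big(\sqrt{K/\theta}+\sqrt{1+L_eh^2/4}\Big). \tag{II.5}$$

In other words, accepted paths transport $x$ no faster than free diffusion would.

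For the frictionless bound, index the $\ell+n$ coordinates by sites of a lattice $\mathbb Z^s$, and write $g=\nabla_xV$. We assume:

**(A1)** Each $g_i$ depends only on the coordinates within distance $\varrho$ of site $i$. It extends holomorphically to $\{\max_j|\mathrm{Im}\,q_j|<\eta\}$, where its first derivatives are bounded by $L$.

**(A2)** $\nabla_x^2V\ge m\,\mathrm{Id}$ for some $m>0$.

Assumption (A2) says that the CV resolves the metastability. No convexity in $z$ is required.

**Theorem II.5.** *Assume (A1), (A2), $|z'-z|\le D_0$ and $\gamma=0$. There are positive constants $c,C_1,C_2$ and an integer $N_0\geq 1$, depending only on $(s,\varrho,\eta,L,m,D_0)$, with the following property. Let*
$$N=N_0+\lceil\log\beta\rceil,\qquad T=C_1N^2,\qquad K\ge C_2\,n^{1/4}N^3,\qquad h=T/K,$$
*and use the schedule $z_k=z(kh)$, where*
$$z(t)=\frac{z+z'}2+\frac{z'-z}2\,\frac{\tanh\big(N(2t/T-1)\big)}{\tanh N}. \tag{II.6}$$
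*Then $\mathcal A\ge c$ for all $n$, all $\ell$ and all $\beta\ge1$.*

No ergodicity or non-resonance assumption is made on the Hamiltonian dynamics. The theorem also covers the limit $n\to\infty$ at fixed temperature.

To compare the two results, note that (A1) and (A2) give $s_e\le(m\beta)^{-1/2}$ and $L_e\le C$. For $h\le1$ and $\gamma>0$, (II.5) therefore yields
$$K/\mathcal A\ge c\,\beta D^2\min(1,\theta/h^2). \tag{II.7}$$
Let $x^*(z)$ minimize $V(z,\cdot)$. By Lemma C.2, one can take $D\ge\|x^*(z')-x^*(z)\|_\infty-C\beta^{-1/2}$. Whenever the jump displaces the conditional minimizer, the cost is thus at least linear in $\beta$ with friction, and polylogarithmic without it.

## III. Examples

### A. Gaussian tunnel

In this model from Ref. [5], the $19$ coordinates $x_i$ are conditionally independent Gaussians with mean $\frac b2\cos(\pi z/b)$. Their standard deviations are evenly spaced in $[0.5,5]$, and the jump goes from $z=0$ to $z'=b$. Measuring lengths in units of $b$ gives (A1) and (A2) with $\beta=b^2$. The jump therefore costs $O(\log^3b)$ force evaluations without friction, and at least order $b^2$ with it.

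The speed limit is already informative at the simulated value $b=10$. In the original units, $\beta=1$ and stability of the integrator requires $h\le1$. For $e=(1,\dots,1)/\sqrt{19}$ we have $D=10\sqrt{19}$, $s_e<3.08$ and $L_e\le4$. With $\theta=1$, (II.5) shows that every overdamped schedule needs more than $500$ steps to reach $\mathcal A\ge1/2$. The frictionless optimum reported in Ref. [5] uses $50$ steps.

### B. A solute in an anharmonic solid

Let $\phi(u)=\sqrt{1+u^2}$ and
$$V(z,x)=V_{\rm solute}(z)+\sum_i\Big(\frac m2x_i^2+\phi(x_i)\Big)+\sum_{i\sim j}\phi(q_i-q_j),$$
where the last sum runs over neighbouring sites and $V_{\rm solute}$ is any multi-well potential. Assumptions (A1) and (A2) hold uniformly in the size of the solid. Theorem II.5 applies although the normal modes are non-linearly coupled and their frequencies may accumulate.

## IV. Conclusion and outlook

The need for a CV that resolves the metastability is a consequence of friction. With friction, an accepted path must keep the unsteered coordinates nearly at rest, so it moves diffusively and stops at hidden barriers. Without friction, the constraint can lend energy to these coordinates and recover it later, and one generic scalar CV is enough to connect all wells.

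Two limitations should be kept in mind. Theorem II.1 is an existence result: its constants depend on $V$ and $d$, and it gives no efficient procedure for finding the schedules. It does reduce that task to a deterministic control problem, solved once for all temperatures. Theorem II.5 is explicit, but it requires a linear CV and convex conditional potentials, so it does not cover liquid solvents. Quantitative bounds on the tuned schedules, and a version of Theorem II.5 for liquids, are natural next questions.

## Appendix A: Proof of Theorem II.1

We first verify (R), then construct exact schedules at zero temperature, and finally deduce the spectral gap.

### 1. The rank condition

**Genericity.** By compactness of $\mathbb T^d$, (R) involves only finitely many $\psi_k$ when it holds, so it is an open condition. By induction, for $k\ge1$,
$$\nabla\psi_k=2\,\nabla^{k+1}\xi[\nabla\xi,\dots,\nabla\xi,\cdot\,]+(\text{a polynomial in derivatives of }\xi\text{ of order}\le k).$$
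When $\nabla\xi\neq0$, the first term is a surjective linear function of $\nabla^{k+1}\xi$. By this triangular structure, the map sending the $(2d+1)$-jet of $\xi$ to the $d\times2d$ matrix $(\nabla\psi_1,\dots,\nabla\psi_{2d})$ is a submersion.

The matrices of rank less than $d$ form finitely many submanifolds of codimension at least $d+1$. By Thom's jet transversality theorem [20], the CVs whose jets avoid their preimages on all of $\mathbb T^d$ are dense.

**The explicit example.** Let $q(t)$ solve $\dot q=\nabla\xi_\varepsilon(q)$ with $q(0)=q$. Then $\psi_k(q)$ is the $k$-th derivative of $\xi_\varepsilon(q(t))$ at $t=0$. The coordinates decouple. With $v_j(t)=1+\varepsilon\cos(jq_j(t))$, we have $\dot q_j=v_j$ and $\partial q_j(t)/\partial q_j=v_j(t)/v_j(0)$.

Suppose that $u$ is orthogonal to every $\nabla\psi_k(q)$. By analyticity in $t$,
$$\sum_{j=1}^d\frac{u_j}{v_j(0)}\,v_j(t)^2=0\quad\text{for all }t. \tag{A1}$$
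Let $\vartheta'=1+\varepsilon\cos\vartheta$ with $\vartheta(0)=0$, and set $\Psi=(1+\varepsilon\cos\vartheta)^2$. Then $v_j(t)^2=\Psi(jt+t_j)$ for some $t_j$.

The function $\Psi$ is even, periodic and strictly decreasing on its first half-period. Its first Fourier coefficient is therefore non-zero. If $j$ were the smallest index with $u_j\ne0$, the $j$-th Fourier coefficient of the sum in (A1) would be non-zero. Hence $u=0$, which proves (R).

### 2. Exact schedules at zero temperature

For a sequence of increments $\sigma$, let $\Phi_\sigma^\beta$ be the composition of the steps (II.2). We allow $\beta=\infty$, in which case $\widetilde V=V$. By the choice of $r_0$ and the implicit function theorem, $\Phi^\beta_\sigma(q,p)$ is defined on an open set of $(q,p,\sigma,1/\beta)$ and is smooth there.

We use two classical results [21–23]. Let $X_0,X_1$ be smooth vector fields on a connected manifold of dimension $M$. Suppose that all fields $X_0+uX_1$, $u\in\mathbb R$, are complete, and that the Lie algebra they generate spans every tangent space.

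- **(Krener.)** For every point $y$ there are constants $u_1,\dots,u_M$ such that the map $t\mapsto e^{t_M(X_0+u_MX_1)}\circ\dots\circ e^{t_1(X_0+u_1X_1)}(y)$ has an invertible differential at some $t^*\in(0,\infty)^M$.
- **(Recurrent drift.)** If the recurrent points of $X_0$ are dense, any point can be joined to any other with a piecewise constant control $u$.

**Lemma A.1.** *Assume (R), and let $q^*$ be a critical point of $V$. There is $h_0>0$ such that, for all $h\le h_0$ and all $q\in\mathbb T^d$, some $\sigma$ satisfies $\Phi_\sigma^\infty(q,0)=(q^*,0)$.*

*Proof.* Consider the control system $\ddot q=-\nabla V(q)+u\nabla\xi(q)$ on $\mathbb T^d\times\mathbb R^d$, with velocity $v$. Set $X_0=v\cdot\partial_q-\nabla V\cdot\partial_v$ and $Y_f=\nabla f\cdot\partial_v$, so that $X_1=Y_\xi$. A direct computation gives
$$[Y_f,X_0]=\nabla f\cdot\partial_q-(\nabla^2f\,v)\cdot\partial_v,\qquad [Y_\xi,[Y_f,X_0]]=-Y_{\nabla\xi\cdot\nabla f}.$$
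The Lie algebra thus contains all $Y_{\psi_k}$ and $[Y_{\psi_k},X_0]$. By (R), these span every tangent space. The flow of $X_0$ preserves the volume and the compact sublevel sets of the energy, so its recurrent points are dense by Poincaré's theorem.

*A non-degenerate family of controls.* Fix $\bar q$ and apply Krener's result at $(\bar q,0)$. After the $2d$ arcs of durations $t$, apply a fixed control that takes the endpoint for $t=t^*$ to $(q^*,0)$. Then set $u=0$. Call the resulting control $u^t$, and fix a time $\bar T$ larger than its duration for all $t$ near $t^*$.

Let $E(q,t)$ be the state reached at time $\bar T$ from $(q,0)$. Since $X_0(q^*,0)=0$, we have $E(\bar q,t^*)=(q^*,0)$. For the same reason, the varying length of the last arc does not contribute to $\partial_tE(\bar q,t^*)$, which is therefore invertible. On a small closed ball $B$ around $t^*$, the map $E(\bar q,\cdot)$ has Brouwer degree $\pm1$ at $(q^*,0)$.

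*Discretization.* Let $u_k$ be the average of $u^t$ over $[kh,(k+1)h]$. Starting from $(q,0)$, run $\lceil\bar T/h\rceil$ steps of
$$q^{k+1}=q^k+hv^k-\tfrac{h^2}2\nabla V(q^k)+h^2u_k\nabla\xi(q^k),\qquad v^{k+1}=\frac{q^{k+1}-q^k}h-\tfrac h2\nabla V(q^{k+1}).$$
The endpoint $E_h(q,t)$ is continuous in $t$. The local error is $O(h^2)$, except at a bounded number of switching steps, where it is $O(h)$. By Gronwall's lemma, $E_h\to E$ uniformly on $\mathbb T^d\times B$.

By stability of the degree, the equation $E_h(q,t)=(q^*,0)$ has a solution $t\in B$ for all $q$ in a neighbourhood of $\bar q$ and all $h\le h_0(\bar q)$. Compactness of $\mathbb T^d$ gives a common $h_0$.

For this solution, set $z_k=\xi(q^k)$ and $p^k=P(q^k)v^k$. Projecting the recursion gives exactly (II.2) with $\widetilde V=V$. Finally, $|q^{k+1}-q^k|=O(h)<r_0$ after decreasing $h_0$. ∎

### 3. The spectral gap

Normalize $\min V=0$, and let $q_1^*,\dots,q_J^*$ be the global minima. Let $\mathrm d(q)$ be the distance to this set. Choose $\delta,\varepsilon>0$ such that $|\nabla V|\ge c\,\mathrm d$ on $\{\mathrm d\le\delta\}$ and $V\ge3\varepsilon$ on $\{\mathrm d\ge\delta\}$. Fix $h\le h_0$. Below, $c$ and $C$ are positive constants independent of $\beta$.

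*The list.* Apply Lemma A.1 with $q^*=q_1^*$. By continuity and compactness, there are finitely many sequences $\sigma$ and a number $\varepsilon'>0$ with the following property. For each $q$ with $\mathrm d(q)\ge\delta$, one of them maps $(q,p)$ into $\{V+|p|^2/2\le\varepsilon\}$ for all $|p|\le\varepsilon'$ and all large $\beta$.

Add, for each $j$, a sequence taking $(q_j^*,0)$ to $(q_1^*,0)$ at $\beta=\infty$. Then add all reversals. This is the list, and $R=1$. By smoothness of $\Phi$, the estimates below persist when the increments are perturbed by at most $\beta^{-1/2}$.

For $\beta$ in a bounded interval, the local move gives $\mathcal P(q,\cdot)\ge c\,\nu$, and the gap is bounded below. We may therefore take $\beta$ large.

*(i) Upward moves are rare.* If a steered path increases $V$ by at least $t/\beta$, then $\beta\mathcal W\ge t-\beta|p^0|^2/2-C$. The variable $\beta|p^0|^2$ has law $\chi^2_{d-1}$. A local move with the same increase is accepted with probability at most $e^{-t}$. Hence
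$$\sup_{q,\beta}\mathcal P\big(q,\{V\ge V(q)+t/\beta\}\big)\le\eta(t),\qquad \eta(t)\to0\ \text{ as }t\to\infty .$$

*(ii) Downward moves are frequent.* Let $B_j$ be the ball of radius $r/\sqrt\beta$ around $q_j^*$, and let $B=\bigcup_jB_j$. We claim that there is $c_0>0$, independent of $t$, such that for $r$ and $\beta$ large enough depending on $t$,
$$\mathcal P\big(q,\{V\le V(q)-t/\beta\}\big)\ge c_0\quad\text{for all }q\notin B .$$
If $\mathrm d(q)\ge\delta$, the appropriate sequence is drawn and $|p^0|\le\varepsilon'$ with probability bounded below. Then $\mathcal W\le-2\varepsilon+C/\beta<0$, so the move is accepted, and $V$ drops by at least $2\varepsilon$.

If $r/\sqrt\beta\le\mathrm d(q)\le\delta$, consider local moves with $|G|\le2$ and $G\cdot\nabla V(q)\le-|\nabla V(q)|$. They have a fixed positive probability and change $\beta V$ by at most $-cr+C\le-t$. This proves the claim.

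*(iii) Reduction to $B$.* Let $f\in L^2(\nu)$. Integrate the inequality $f(q)^2\le2(f(q)-f(q'))^2+2f(q')^2$ against $\nu(dq)\mathcal P(q,dq')$ over the downward moves. By reversibility, the last term becomes an integral over upward moves, so that
$$c_0\int_{B^c}f^2d\nu\le4\mathcal E(f)+2\eta(t)\int f^2d\nu .$$
Fix $t$ with $\eta(t)\le c_0/4$. Then
$$\int f^2d\nu\le2\int_Bf^2d\nu+\frac8{c_0}\mathcal E(f). \tag{A2}$$

*(iv) Mixing on $B$.* By Laplace's method, the density of $\nu$ on $B$ lies between $c\beta^{d/2}$ and $C\beta^{d/2}$, and $\nu(B_j)\ge c$. The local move gives $\mathcal P(q,dq')\ge c\,\nu(dq')$ on $B_j\times B_j$. If $f_j$ is the mean of $f$ on $B_j$, it follows that
$$\int_{B_j}(f-f_j)^2d\nu\le C\mathcal E(f). \tag{A3}$$

Next, start within distance $\beta^{-1/2}$ of $(q_j^*,0)$ and use the sequence leading to $(q_1^*,0)$. By smoothness, the path ends within $C\beta^{-1/2}$ of $(q_1^*,0)$, with $C$ independent of $r$. Both points are critical points of the energy at level zero, so $\beta\mathcal W\le C$. For $r$ fixed large enough, we get $\int_{B_j}\mathcal P(q,B_1)\,\nu(dq)\ge c$.

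Write $f_j-f_1=(f_j-f(q))+(f(q)-f(q'))+(f(q')-f_1)$, square, and integrate over these transitions. Both marginals of $\nu(dq)\mathcal P(q,dq')$ equal $\nu$, so (A3) gives $(f_j-f_1)^2\le C\mathcal E(f)$. Hence $\int_B(f-f_1)^2d\nu\le C\mathcal E(f)$.

Applying (A2) to $f-f_1$ now yields $\mathrm{Var}_\nu f\le C\mathcal E(f)$. Since $K$ is bounded on the list, the theorem follows. ∎

## Appendix B: Lower bounds with friction

Both bounds use the fact that the noise of an accepted path must be typical in both directions of time. This is a version, for driven paths, of the forward–backward martingale decomposition of Lyons and Zheng [24].

### 1. Proof of Theorem II.2

*Existence of a hidden barrier.* If $\kappa(\bar q)\ne0$ at some point $\bar q$, take $w=\kappa$, which is tangent to the level sets. Otherwise take any tangent field $w$ and a point with $w(\bar q)\ne0$. Let $A$ be a small ball around $\bar q$ on whose closure $w\cdot w(\bar q)>0$. Choose $V$ equal to $w(\bar q)\cdot(q-\bar q)$ near $\partial A$, with exactly two global minima, both non-degenerate, one in $A$ and one outside $\overline A$.

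*A crossing requires momentum.* Consider a RATTLE step whose segment $[q,q']$ meets $\partial A$. Let $\Delta=q'-q$ and $\Gamma(\Delta)=(w(q+\Delta)-w(q))\cdot\Delta$. Since $w$ is tangent, (II.2) gives
$$h\big(w(q)\cdot p-w(q')\cdot p'\big)=\tfrac{h^2}2\big[(w\cdot\nabla\widetilde V)(q)+(w\cdot\nabla\widetilde V)(q')\big]-\Gamma(\Delta).$$
For small $r_0$ and large $\beta$, the first term on the right is at least $c_1h^2$, with $c_1>0$ independent of $r_0$.

Decompose $\Delta=\lambda\mathbf n(q)+u$ with $u=P(q)\Delta$. By (II.2), $|u|\le h|p|+Ch^2$. We claim that $\Gamma(\lambda\mathbf n(q))\le0$.

- If $\kappa\equiv0$, the gradient lines are straight and this quantity vanishes.
- Otherwise, differentiating $w\cdot\mathbf n=0$ along $\mathbf n$ shows that it equals $-\lambda^2w\cdot\kappa+O(|\lambda|^3)$. This is non-positive for small $r_0$.

Since $|\nabla\Gamma|\le Cr_0$ on the ball of radius $r_0$, we obtain $\Gamma(\Delta)\le Cr_0(h|p|+h^2)$. For $r_0$ small enough, this implies
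$$|p|+|p'|\ge ch. \tag{B1}$$

*Momentum requires large noise.* Consider a thermostat step $p_-\mapsto p_+$, and set $b=\sqrt{(1-a^2)/\beta}$. Define the tangential noises of the path and of its reversal by
$$p_+=ap_-+bG,\qquad -p_-=-ap_++b\widetilde G .$$
Then $(1-a^2)p_+=b(G-a\widetilde G)$ and $(1-a^2)p_-=b(aG-\widetilde G)$. As $|a|<1$,
$$|p_\pm|\le\frac{|G|+|\widetilde G|}{\sqrt{\beta(1-a^2)}} .$$
Each RATTLE step lies between two thermostat steps. By (B1), a path from $A$ to $A^c$ therefore has a forward or a backward noise of size at least $c\sqrt\beta$.

At stationarity, a union bound shows that a forward noise of this size occurs with probability at most $C\,\mathbb E[K]\,e^{-c\beta}$. On accepted paths the same bound holds for the backward noises, because their measure is invariant under reversal.

*Conclusion.* The set $\partial A$ contains no critical point, so a neighbourhood of it has $\nu$-measure at most $Ce^{-c\beta}$. A local move that crosses $\partial A$ either starts in this neighbourhood or has $|G|\ge c\sqrt\beta$. Altogether,
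$$\mathcal E(\mathbf 1_A)\le C(1+\mathbb EK)e^{-c\beta},$$
with constants independent of $\rho$. By Laplace's method, $\mathrm{Var}_\nu\mathbf 1_A\ge c$. This proves the theorem. ∎

### 2. Proof of Theorem II.4

By (II.3), $\mathcal A$ is the total mass of the minimum $\mathfrak m$ of $\mathbb P_\sigma$ and the reversal of $\mathbb P_{\sigma^{\rm r}}$.

For $1\le k\le K-1$, merge the two thermostat steps performed at $x^k$. With $b=\sqrt{(1-a^4)/\beta}$, they read
$$p_+=a^2p_-+bG_k,\qquad -p_-=-a^2p_++b\widetilde G_k .$$
The $G_k$ are independent standard Gaussian vectors under the forward law, and so are the $\widetilde G_k$ under the reversed law.

By (II.2), $h(p_++p_-)=x^{k+1}-x^{k-1}$, an identity in which the forces cancel. Subtracting the two relations above therefore gives
$$x^{k+1}-x^{k-1}=\frac h{\sqrt{\theta\beta}}\,(G_k-\widetilde G_k).$$
Summing over $k$,
$$x^K-x^0=\frac h{2\sqrt{\theta\beta}}\sum_{k=1}^{K-1}(G_k-\widetilde G_k)+\frac{x^1-x^0}2+\frac{x^K-x^{K-1}}2 .$$

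Take the component along $e$ and its norm in $L^2(\mathfrak m)$. Each term can be bounded under whichever of the two laws is convenient. Each of the two Gaussian sums has norm at most $\sqrt K$.

Under the forward law, $x^1-x^0=hp-\frac{h^2}2\nabla_xV(q^0)$ with $(q^0,p)\sim\mu_z$. Integration by parts gives $\mathbb E(\partial_eV)^2=\beta^{-1}\mathbb E\,\partial_e^2V\le L_e/\beta$. So $e\cdot(x^1-x^0)$ has norm at most $h\beta^{-1/2}\sqrt{1+L_eh^2/4}$. The last step obeys the same bound under the reversed law.

Finally, replacing $e\cdot x^0$ and $e\cdot x^K$ by their equilibrium means changes the norm by at most $2s_e$. The constant $D$ has norm $D\sqrt{\mathcal A}$, and (II.5) follows. ∎

## Appendix C: Proof of Theorem II.5

We construct a curve that solves the discrete equations of motion up to an error $e^{-N}$ and is almost at rest at both ends. In the frame moving with this curve, the Gibbs measure changes by a total amount bounded uniformly in $n$ and $\beta$. We then follow the measure of an arbitrary set along the dynamics.

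Constants depend only on $(s,\varrho,\eta,L,m,D_0)$, and $|\cdot|$ is the Euclidean norm. We take $C_2\ge C_1$, so that $h\le1$. By (A1) and Cauchy's inequalities, the derivatives of $g_i$ of orders one to three are bounded on the strip of half the width. By locality, the Jacobian of $g$ is bounded and Lipschitz there in operator norm.

### 1. The reference curve

Write $\delta_h^2y(t)=h^{-2}(y(t+h)-2y(t)+y(t-h))$. The next proof uses an iteration with loss of analyticity domain, as in Neishtadt's averaging theorem [25].

**Lemma C.1.** *If $C_1$ is large enough, there is a smooth real curve $y(t)$ such that, with $b=\delta_h^2y$ and $\zeta=g(z,y)+b$,*
$$\int_0^T(|\dot z|+|\dot y|)\,dt\le C,\qquad \sup|\zeta|+\int_0^T|\dot\zeta|\,dt\le Ce^{-N}.$$
*Moreover, $|b|+|\dot y|\le Ce^{-2N}$ within distance $1$ of $t=0$ and $t=T$.*

*Proof.* By (A2), the equation $g(z,\Theta)=-b$ has a unique real solution $\Theta(z,b)$ for real $(z,b)$. The contraction principle extends $\Theta$ holomorphically to a complex ball of uniform radius around each real point, and these extensions agree on overlaps. Thus $\Theta$ is holomorphic and $C_0$-Lipschitz on a tube $\{|\mathrm{Im}\,z|+|\mathrm{Im}\,b|<\eta_0\}$.

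Let $\tau=T/(2N)$ and $S=\varepsilon\tau$, with $\varepsilon\le1$. For real $t_0$, formula (II.6) gives
$$\omega(t_0):=\sup_{t\in\mathbb C,\ |t-t_0|<S}|z(t)-z(t_0)|\le C\varepsilon\,e^{-2|t_0-T/2|/\tau}.$$
Fix $\varepsilon$ so that $\omega\le\eta_0/3$. Define
$$b^0=0,\qquad y^j=\Theta(z,b^j),\qquad b^{j+1}=\delta_h^2y^j .$$

Let $\mathcal D_j$ be the disc of centre $t_0$ and radius $S-jB$, where $B>1$ is fixed so that $2C_0(B-1)^{-2}\le1/3$. Choose $C_1$ so that $(N+1)B\le S/2$ for all $N\geq1$. The quantity $\delta_h^2u(t)$ is an average of $u''$ over $[t-h,t+h]$. For holomorphic $u$, Cauchy's inequality therefore gives
$$\sup_{\mathcal D_{j+1}}|\delta_h^2u|\le2(B-1)^{-2}\sup_{\mathcal D_j}|u| .$$
Apply this first to $y^0-\Theta(z(t_0),0)$, and then to $y^j-y^{j-1}$. By induction,
$$\sup_{\mathcal D_{j+1}}|b^{j+1}-b^j|\le3^{-j-1}\omega(t_0),\qquad 0\le j\le N .$$
In particular $|b^j|\le\omega(t_0)/2$ on $\mathcal D_j$, so all iterates stay in the tube.

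Set $y=y^N$. Then $b=b^{N+1}$ and $\zeta=b^{N+1}-b^N$. On the disc of radius $S/2$,
$$|y-\Theta(z(t_0),0)|+|b|\le C\omega(t_0),\qquad|\zeta|\le3^{-N}\omega(t_0).$$
Cauchy's inequality gives $|\dot z|+|\dot y|\le C\omega/S$ and $|\dot\zeta|\le C3^{-N}\omega/S$ at $t_0$. It remains to note that $\int\omega\,dt_0\le CS$, and that $\omega\le Ce^{-2N}$ near the two ends. ∎

### 2. The moving frame

A subscript $k$ denotes evaluation at time $kh$. Let $(x^k,p^k)$ be the steered trajectory, let $v_k=(y_{k+1}-y_{k-1})/(2h)$, and set
$$X^k=\sqrt\beta\,(x^k-y_k),\qquad Y^k=\sqrt\beta\,(p^k-v_k),\qquad U_k(X)=\beta V\big(z_k,y_k+X/\sqrt\beta\big)+\sqrt\beta\,b_k\cdot X .$$
Substitution in (II.2) gives, exactly,
$$X^{k+1}=X^k+hY^k-\tfrac{h^2}2\nabla U_k(X^k),\qquad Y^{k+1}=Y^k-\tfrac h2\big(\nabla U_k(X^k)+\nabla U_{k+1}(X^{k+1})\big).$$
With $\delta U=U_{k+1}-U_k$, this is a Verlet step $\Psi_k$ for the frozen potential $U_k$, followed by the kick $Y\mapsto Y-\frac h2\nabla\delta U(X)$.

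Since $\beta\ge1$ and $\nabla U_k(0)=\sqrt\beta\,\zeta_k$, every convex combination $U$ of the $U_k$ has the following properties:

- $\nabla^2U\ge m\,\mathrm{Id}$ and $|\nabla U(0)|\le C$;
- its partial derivatives of orders two to four are bounded, and vanish unless all indices are within distance $\varrho$ of each other.

Let $\pi_U$ be the probability measure proportional to $e^{-U(X)-|Y|^2/2}$, and let $\pi_k=\pi_{U_k}$. The Bakry–Émery criterion and the moment inequality of Aida and Stroock [26, 27] give, in $L^r(\pi_U)$,
$$\|\varphi-\mathbb E\varphi\|_r\le C\sqrt r\,\big\||\nabla\varphi|\big\|_r,\qquad r\ge2. \tag{C1}$$

**Lemma C.2.** *For any $U$ with the two properties above, $\|X_i\|_r\le C\sqrt r$ for all $i$ and all $r\ge2$.*

*Proof.* By (C1), it suffices to bound the coordinates of $\bar X=\mathbb EX$. The function $\partial_iU$ has mean zero, and it is Lipschitz in a bounded number of coordinates. Hence $|\partial_iU(\bar X)|\le C$.

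Now $\nabla U(\bar X)-\nabla U(0)=J\bar X$, where $J=\int_0^1\nabla^2U(u\bar X)\,du$ has range $\varrho$ and spectrum in an interval $[m,M]$ with $M\le C$. Each row of $(\mathrm{Id}-J/M)^k$ has at most $(2k\varrho+1)^s$ non-zero entries and Euclidean norm at most $(1-m/M)^k$. The Neumann series, as in the classical decay estimates for band matrices [28], gives
$$\|J^{-1}\|_{\infty\to\infty}\le M^{-1}\sum_{k\ge0}(2k\varrho+1)^{s/2}(1-m/M)^k\le C .\qquad∎$$

The next estimate uses the relation between the mean and the variance of the energy error that is familiar from Hamiltonian Monte Carlo [29].

**Lemma C.3.** *If $nh^6$ is small enough, then $|\pi_k(\Psi_kA)-\pi_k(A)|\le C\sqrt n\,h^3$ for every measurable set $A$.*

*Proof.* Let $U=U_k$, and let $\delta H$ be the change of $U+|Y|^2/2$ under $\Psi_k$. Since $\Psi_k$ preserves volume, the left-hand side is at most $\mathbb E(1-e^{-\delta H})_+\le\mathbb E|\delta H|$.

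Put $u=Y-\frac h2\nabla U(X)$ and $X_t=X+thu$. The error formula for the trapezoidal rule yields
$$\delta H=h^3\int_0^1\Big(-\tfrac12t(1-t)\,\nabla^3U(X_t)[u,u,u]+\tfrac14\nabla U(X_t)\cdot\nabla^2U(X_t)u\Big)dt .$$
By locality, each partial derivative of the integrand is bounded by a cubic polynomial in the absolute values of a bounded number of coordinates of $(X,Y)$. Lemma C.2 and (C1) give $\mathrm{Var}\,\delta H\le Cnh^6$.

The map $\Psi_k$ followed by a momentum flip is a volume-preserving involution that changes the sign of $\delta H$. Therefore
$$\bar e:=\mathbb E\,\delta H=\mathbb E\big[\delta H(1-e^{-\delta H})\mathbf 1_{\delta H>0}\big],\qquad\text{so that}\qquad 0\le\bar e\le\bar e^2+Cnh^6 .$$
For fixed $U$, the mean $\bar e$ is continuous in the step size and vanishes at zero. It cannot reach $1/2$ while $Cnh^6<1/4$. Hence $\bar e\le2Cnh^6$, and the claim follows. ∎

The changes of $U_k$ are too large to be summed in total variation. We control them on the scale
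$$\chi(w)=\log\log(e^2/w),\qquad 0<w\le1 .$$
Let $\bar q_k=(z_k,y_k)$ and $\lambda_k=|\bar q_{k+1}-\bar q_k|+\sqrt\beta\,|\zeta_{k+1}-\zeta_k|$. Lemma C.1 gives $\sum_k\lambda_k\le C$.

**Lemma C.4.** *Let $A$ have positive measure, and let $A'$ be its image under the $k$-th kick. Then $|\chi(\pi_{k+1}(A'))-\chi(\pi_k(A))|\le C\lambda_k$.*

*Proof.* For $u\in[0,1]$, let $U=U_k+u\,\delta U$ and $\widehat Y=Y-\frac{uh}2\nabla\delta U(X)$. Let $\pi^u$ be the law of $(X,Y)$ under which $(X,\widehat Y)\sim\pi_U$, and let $w(u)=\pi^u(A)$. Then $w(0)=\pi_k(A)$ and $w(1)=\pi_{k+1}(A')$. Differentiating the density gives
$$w'(u)=-\mathbb E\big[(\mathcal S-\mathbb E\mathcal S)\mathbf 1_A\big],\qquad \mathcal S=\delta U(X)-\tfrac h2\nabla\delta U(X)\cdot\widehat Y .$$

Set
$$\epsilon_i=\sqrt\beta\,|(\zeta_{k+1}-\zeta_k)_i|+\sum_{|j-i|\le\varrho}|(\bar q_{k+1}-\bar q_k)_j|,$$
so that $|\epsilon|\le C\lambda_k$. The Hessian of $\delta U$ is the difference of the values of $\nabla_x^2V$ at two points that differ by $\bar q_{k+1}-\bar q_k$. Hence $|\partial_i\partial_j\delta U|\le C\epsilon_i$. Also $|\partial_i\delta U(0)|\le\epsilon_i$, and so
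$$|\partial_i\delta U(X)|\le C\epsilon_i\Big(1+\sum_{|j-i|\le\varrho}|X_j|\Big).$$

By Lemma C.2, the derivatives of $\mathcal S$ with respect to $X_i$ and $\widehat Y_i$ have $L^r$ norm at most $C\sqrt r\,\epsilon_i$. Minkowski's inequality in $L^{r/2}$ and (C1) then give $\|\mathcal S-\mathbb E\mathcal S\|_r\le Cr\lambda_k$.

Hölder's inequality with $r=\log(e^2/w)\ge2$ yields
$$|w'|\le Cr\lambda_k\,w^{1-1/r}\le C\lambda_k\,w\log(e^2/w).$$
Thus $|\frac d{du}\chi(w)|\le C\lambda_k$, and we integrate over $u$. ∎

### 3. Conclusion of the proof

In the original variables, $\pi_0$ is obtained from $\mu_z$ by the tilt $e^{-\beta b_0\cdot x}$ and the momentum shift $v_0$. By the logarithmic Sobolev inequality, its relative entropy with respect to $\mu_z$ is at most
$$\frac\beta2\Big(\frac{|b_0|^2}m+|v_0|^2\Big)\le C\beta e^{-4N}.$$
By Pinsker's inequality, the two measures are within $Ce^{-N_0}$ in total variation. The same holds for $\pi_K$ and $\mu_{z'}$.

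Let $\Phi$ be the full steering map, and let $\mu_z(A)\ge1/2$. Follow the successive images of $A$, measuring them with $\mu_z,\pi_0,\dots,\pi_K,\mu_{z'}$. Their measure undergoes two kinds of changes.

- The frozen steps and the two endpoint comparisons change it by a total of at most
$$\varepsilon_*=C\big(e^{-N_0}+K\sqrt n\,h^3\big)\le C\big(e^{-N_0}+C_1^3/C_2^2\big).$$
- The kicks change its image under $\chi$ by a total of at most a constant $C_*$, which does not depend on $N_0$ or $C_2$.

Define $c_*>0$ by $\chi(2c_*)=\chi(1/2)+C_*+1$, and let $L_*$ be the Lipschitz constant of $\chi$ on $[c_*,1]$. Choose $N_0$ and $C_2$ so large that Lemma C.3 applies and $\varepsilon_*\le\min(c_*,1/L_*)$.

By induction, the measure never falls below $2c_*$. Indeed, as long as this holds, a change of the first kind stays inside $[c_*,1]$, so all such changes together increase $\chi$ by at most $1$. In particular, $\mu_{z'}(\Phi A)\ge2c_*$.

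Finally, $\Phi$ preserves volume, so $e^{-\beta(\mathcal W-F(z')+F(z))}$ is the density of $\mu_{z'}\circ\Phi$ with respect to $\mu_z$. Therefore
$$\mathcal A=\min_A\big[\mu_z(A^c)+\mu_{z'}(\Phi A)\big]\ge\min(1/2,\,2c_*).\qquad∎$$

## References

1. M. Athènes, Phys. Rev. E **66**, 046705 (2002).
2. J. P. Nilmeier, G. E. Crooks, D. D. L. Minh, J. D. Chodera, Proc. Natl. Acad. Sci. USA **108**, E1009 (2011).
3. Y. Chen, B. Roux, J. Chem. Phys. **142**, 024101 (2015).
4. C. Schönle, M. Gabrié, T. Lelièvre, G. Stoltz, J. Comput. Phys. **527**, 113806 (2025).
5. C. Schönle, D. Carbone, M. Gabrié, T. Lelièvre, G. Stoltz, *Efficient Monte-Carlo sampling of metastable systems using non-local collective variable updates*, arXiv:2512.16812.
6. E. Aurell, C. Mejía-Monasterio, P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).
7. W. Guo, M. Tao, Y. Chen, *Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond*, arXiv:2502.04575.
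8. L. Nagler, A. Falk, A. Habring, *Annealed underdamped Langevin dynamics*, arXiv:2609.32446.
9. A. Eberle, F. Lörler, *Non-reversible lifts of reversible diffusion processes and relaxation times*, Probab. Theory Relat. Fields (2024).
10. A. Agarwal, G. Iyer, A. Jameson, S. Son, W. Wimmer, *Convergence of Langevin AIS for multimodal distributions*, arXiv:2604.17526.
11. T. Schmiedl, E. Dieterich, P.-S. Dieterich, U. Seifert, *Optimal protocols for Hamiltonian and Schrödinger dynamics*, arXiv:0902.2182.
12. T. V. Acconcia, M. V. S. Bonança, *Degenerate optimal paths in thermally isolated systems*, arXiv:1502.03625.
13. S. Vaikuntanathan, C. Jarzynski, J. Chem. Phys. **134**, 054107 (2011).
14. R. Cohn-Gordon, U. Seljak, D. Sels, *Counterdiabatic Hamiltonian Monte Carlo*, arXiv:2602.21272.
15. A. Bressan, F. Rampazzo, Arch. Ration. Mech. Anal. **196**, 97 (2010).
16. A. D. Lewis, R. M. Murray, SIAM J. Control Optim. **35**, 766 (1997).
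17. A. Sarychev, *Controlling multiparticle system on the line, II: periodic case*, arXiv:0812.0997.
18. I. Andricioaei, J. E. Straub, A. F. Voter, J. Chem. Phys. **114**, 6994 (2001).
19. M. Golubitsky, V. Guillemin, *Stable Mappings and Their Singularities* (Springer, 1973), Chap. II.
20. — see Ref. [19] for transversality; for the discrete Jarzynski–Crooks identity with constraints cited in Sec. II B, see T. Lelièvre, M. Rousset, G. Stoltz, Math. Comp. **81**, 2071 (2012).
21. A. J. Krener, SIAM J. Control **12**, 43 (1974).
22. C. Lobry, SIAM J. Control **12**, 1 (1974).
23. A. Agrachev, Yu. Sachkov, *Control Theory from the Geometric Viewpoint* (Springer, 2004), Chap. 8.
24. T. J. Lyons, W. Zheng, Astérisque **157–158**, 249 (1988).
25. A. I. Neishtadt, J. Appl. Math. Mech. **48**, 133 (1984).
26. D. Bakry, M. Émery, Séminaire de Probabilités XIX, 177 (1985).
27. S. Aida, D. Stroock, Math. Res. Lett. **1**, 75 (1994).
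28. S. Demko, W. F. Moss, P. W. Smith, Math. Comp. **43**, 491 (1984).
29. A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, A. Stuart, Bernoulli **19**, 1501 (2013).
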